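\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{algo}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal Confidence Bounds from Adaptive Multilevel Splitting\\ in an Idealized Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the idealized setting, the Adaptive Multilevel Splitting algorithm estimates $p=\PP(X>a)$ from exact samples of the laws $\mathcal L(X|X>x)$. We ask how many such samples a statement with guaranteed confidence $1-\alpha$ requires, when they may be used in any way at all.

To certify that $p$ is below a given bound $q\le1/2$, the minimal mean number of samples is $\log(1/\alpha)/K+O(1)$, with $K=K(p,q)$ explicit. To estimate $p$ with a given relative error, we find the exact leading constant as $\alpha\to0$. Splitting attains both optima, for any fixed resampling number $k$, provided it is interrupted before its usual end. For high accuracy, it should stop when half of the replicas have passed the threshold. The main ingredient is a family of backward supermartingales, which yields confidence bounds valid at all iterations simultaneously.
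\end{abstract}

\noindent\textbf{\textit{Subject Classifications:}} 65C05; 65C35; 62L05; 62L10

\section{Introduction}

In reliability and in molecular simulation, the probability of a rare event is often computed in order to support a claim: a failure is less likely than a prescribed bound, or a transition rate is known within ten percent. The relevant cost is then the cost of making the claim with a controlled risk of error.

Let $X$ be a real random variable, $a$ a threshold, and $p=\PP(X>a)$. Pure Monte-Carlo simulation needs about $1/p$ samples to observe the event once. Splitting methods \cite{KH} reach it through intermediate levels, and their adaptive versions \cite{AB,Sk,CG} place the levels during the simulation. The setting is called idealized when the conditional laws $\mathcal L(X|X>x)$ can be sampled exactly.

We consider the Adaptive Multilevel Splitting (AMS) algorithm with $n$ replicas, $k$ of which are resampled at each iteration. Its estimator is unbiased \cite{BLR}. Br\'ehier, Gouden\`ege and Tudela \cite{BGT} proved that it is asymptotically normal, and deduced asymptotic confidence intervals and their cost. A large deviations principle followed in \cite{Br}. For $k=1$ the number of iterations is a Poisson variable. This gives non-asymptotic guarantees \cite{GHM,HS}, and shows that the estimator is the best unbiased function of that number \cite{Wa}.

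The limits found in \cite{BGT,Br} do not depend on $k$. Do they reflect a barrier of the idealized setting itself? In other words, \emph{what is the smallest number of conditional samples with which any algorithm can make a statement on $p$ with confidence $1-\alpha$?} The works above analyze given algorithms, as does \cite{Hi}, where the number of replicas varies with the level. For the related problem of sampling from Gibbs measures, a lower bound over all algorithms is known up to a constant factor \cite{Ko}. To our knowledge, the exact answer has not been determined.

The main result is Theorem \ref{th:cert}. Any algorithm which certifies that $p<q$ with risk $\alpha$ uses on average at least $\log(1/\alpha)/K$ samples, for an explicit constant $K$. The AMS algorithm with a new stopping rule exceeds this bound by a \emph{bounded number of samples}. Theorem \ref{th:est} gives the exact leading constant for estimation with a fixed relative error. The usual stopping rule is not optimal for either problem.

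The proofs rest on two new facts. First, the characteristic polynomial of \cite{BGT} generates supermartingales when the iterations are read backwards. Second, any choice of levels is at most as informative as an interrupted AMS run, against all alternative values of $p$ at once. The other tools are known. Lower bounds by change of measure go back to Wald and to Chernoff \cite{Ch}; see \cite{DK} for problems with several correct answers. Our certification procedures are tests of power one \cite{RS}. Reversed martingales are used to build confidence sequences in \cite{MR}, and our least favourable hazard rates have the same form as the constrained estimators of \cite{TG}.

Section \ref{sect:AMS} describes the setting and the algorithm, and states the results. They are proved in Section \ref{sect:proof}. In Section \ref{sect:num} we evaluate the constants on examples.

\section{Adaptive Multilevel Splitting Algorithms}\label{sect:AMS}

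\subsection{Setting}

The threshold $a>0$ is fixed, and the law $\mu$ of $X$ is unknown.

\begin{assumption}\label{ass}
The cumulative distribution function $F$ of $X$ is continuous, $F(0)=0$, and $F(x)<1$ for all $x$.
\end{assumption}

The last condition only serves to define every conditional law. Let $\mathcal M$ be the set of laws satisfying Assumption \ref{ass}, and let $p(\mu)=\mu((a,\infty))$.

A \emph{procedure} chooses levels $x_1,x_2,\ldots\ge0$, and for each $x_i$ it receives a fresh sample $Y_i$ of $\mathcal L(X|X>x_i)$. The level $x_i$ is any measurable function of $Y_1,\dots,Y_{i-1}$ and of an independent random seed. The procedure ends at a stopping time $N\le\infty$, which is its cost. Other operations, such as sorting, are not counted. We study two tasks.
\begin{itemize}
\item A \emph{$(q,\alpha)$-certification} declares that $p<q$ when it stops. It must satisfy $\PP_\nu(N<\infty)\le\alpha$ for every $\nu\in\mathcal M$ with $p(\nu)\ge q$.
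\item An \emph{$(\epsilon,\alpha)$-estimation} returns a number $\hat p$. For every $\nu\in\mathcal M$, it must stop almost surely and satisfy $\PP_\nu\bigl(|\hat p-p(\nu)|>\epsilon\,p(\nu)\bigr)\le\alpha$.
\end{itemize}

\subsection{Algorithm}

Let $1\le k\le n$ be integers.

\begin{algo}[Adaptive Multilevel Splitting]\label{algo}~

\noindent\textbf{Initialization:} Set $Z^0=0$, and draw $n$ independent copies $X^0=(X^0_1,\dots,X^0_n)$ of $X$.

\noindent\textbf{Iterations (on $j\ge0$):} Let $Z^{j+1}$ be the $k$-th smallest value in $X^j$. If $Z^{j+1}\le a$, form $X^{j+1}$ by replacing the $k$ smallest replicas with independent samples of $\mathcal L(X|X>Z^{j+1})$.

\noindent\textbf{End of the algorithm:} Let $J$ be the first $j$ such that $Z^{j+1}>a$.
\end{algo}

Producing $X^j$ costs $n+jk$ samples. Let $B_j$ be the number of replicas of $X^j$ above $a$, so that $J$ is the first $j$ with $B_j>n-k$. For $j\le J$ and any integer $s\ge k-n$, define
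\begin{equation}\label{eq:G}
G_j(s)=\chi(s)^j\prod_{i=B_j+1}^{n}\Bigl(1+\frac si\Bigr),\qquad
\chi(s)=\prod_{i=n-k+1}^{n}\Bigl(1+\frac si\Bigr).
\end{equation}
This is nonnegative, since one factor vanishes when $B_j<-s$. The polynomial $\chi(-\lambda)$ is the one in the characteristic equation of \cite{BGT}, and $G_J(-1)=(1-k/n)^JB_J/n$ is the usual estimator.

\begin{proposition}\label{prop:any}
For every $\mu\in\mathcal M$, every integer $s\ge k-n$ and every $\alpha\in(0,1)$, with $p=p(\mu)$,
\[
\PP_\mu\bigl(p^s\,G_j(s)\ge1/\alpha\ \text{ for some } j\le J\bigr)\le\alpha .
\]
\end{proposition}

Thus $(\alpha G_j(s))^{-1/s}$ is an upper confidence bound for $p$ if $s>0$, and a lower one if $s<0$. It remains valid whatever rule is used to interrupt the run.

\subsection{The optimality theorems}

Let $\kappa(x)=x-1-\log x$. For $\omega>1$, set
\begin{equation}\label{eq:par}
\theta=\frac{\log\omega}{\omega-1}\in(0,1),\qquad \rho=\frac{1-\theta}{\log\omega}\in(0,1/2).
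\end{equation}

\begin{theorem}\label{th:cert}
Let $0<p<q\le1/2$. There is a unique $\omega>1$ such that
\begin{equation}\label{eq:omega}
\rho>p\qquad\text{and}\qquad q=\theta\omega\rho\,(p/\rho)^\theta .
\end{equation}
Set $K=\kappa(\theta)$. Then the following holds for every $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] Every $(q,\alpha)$-certification satisfies $\EE_\mu[N]\ge\log(1/\alpha)/K$, for all $\mu\in\mathcal M$ with $p(\mu)=p$.
\item[(ii)] For every $k$, there is a $(q,\alpha)$-certification made of runs of Algorithm \ref{algo} such that, for all these $\mu$,
\[
\EE_\mu[N]\le\frac{\log(1/\alpha)}{K}+C,
\]
where $C$ depends only on $p$, $q$ and $k$.
\end{enumerate}
\end{theorem}

The procedure in (ii) stops as soon as the upper confidence bound drops to $q$. Its parameters are chosen so that this typically happens when a proportion $\rho$ of the replicas is above $a$. Like a sequential probability ratio test, it is tuned to the value $p$, but its validity does not depend on this tuning. It uses no other information on $\mu$, whereas (i) also applies to procedures designed with full knowledge of $\mu$.

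For estimation we need to consider all stopping proportions. For $p,q\in(0,1)$ and any $\rho\in[p,1]$, let $T=\log(\rho/p)$ and
\begin{equation}\label{eq:K}
\begin{gathered}
H(\gamma)=T\log(1+\gamma)+\int_\rho^1\log\Bigl(1+\frac\gamma z\Bigr)dz,\qquad\gamma>-\rho,\\
I_\rho(p,q)=\sup_{\gamma>-\rho}\bigl\{\gamma\log q+H(\gamma)\bigr\},\qquad
K_\rho(p,q)=\frac{I_\rho(p,q)}{1+T}.
\end{gathered}
\end{equation}
A run interrupted when $B_j\approx\rho n$ costs about $n(1+T)$ samples, so $K_\rho$ is an exponent per sample. The case $\rho=p$ is pure Monte-Carlo simulation. The case $\rho=1$ is the usual algorithm, and $I_1(\cdot,q)$ is the rate function of \cite{Br} when the true probability is $q$.

\begin{theorem}\label{th:est}
Let $\epsilon\in(0,1)$. For $0<p<\frac{1-\epsilon}{1+\epsilon}$, set
\begin{equation}\label{eq:Kstar}
K^\star(p)=\max_{p\le\rho\le1}\ \max_{|y-p|\le\epsilon p}\
\min\Bigl\{K_\rho\Bigl(p,\frac y{1+\epsilon}\Bigr),K_\rho\Bigl(p,\frac y{1-\epsilon}\Bigr)\Bigr\}.
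\end{equation}
Every family of $(\epsilon,\alpha)$-estimations satisfies, for all $\mu\in\mathcal M$ with $p(\mu)<\frac{1-\epsilon}{1+\epsilon}$,
\[
\liminf_{\alpha\to0}\frac{\EE_\mu[N]}{\log(1/\alpha)}\ge\frac1{K^\star(p(\mu))}.
\]
For every $k$, there is a single family based on Algorithm \ref{algo} for which the ratio converges to $1/K^\star(p(\mu))$ for all these $\mu$.
\end{theorem}

\begin{proposition}\label{prop:half}
The maximum in \eqref{eq:Kstar} is never attained at $\rho=1$. If $p\le1/2$ and $\epsilon\to0$, the maximizing $\rho$ tends to $1/2$, and
\[
\frac1{K^\star(p)}\sim\frac2{\epsilon^2}\,\log^2\Bigl(\frac e{2p}\Bigr).
\]
\end{proposition}

Let us compare with \cite{BGT}, writing $A=-\log p$. For small $\epsilon$ and $\alpha$, the Gaussian interval requires about $2A\log(1/\alpha)/\epsilon^2$ replicas, and $1+A$ samples per replica. The resulting factor $A(1+A)$ can thus be lowered to $(A+1-\log2)^2$, and no further. The ratio of the two factors is at most $1/(4\log2\,(1-\log2))<1.18$. In this regime the usual algorithm is therefore within $18\%$ of the best possible one.

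\section{Proof of the optimality theorems}\label{sect:proof}

We first pass to exponential variables and prove Proposition \ref{prop:any}. We then build the laws which are hardest to distinguish from $\mu$, and bound the information that a procedure can collect against them. For each theorem, this gives the lower bound, and an analysis of \eqref{eq:G} gives the matching upper bound. Throughout, $L=\log(1/\alpha)$.

\subsection{Reduction to the exponential case}

Let $\Lambda=-\log(1-F)$, so that $\Lambda(a)=A=-\log p$. If $Y$ has law $\mathcal L(X|X>x)$, then $\Lambda(Y)-\Lambda(x)$ is a standard exponential variable. As in \cite[Section 3]{BLR}, we may thus study Algorithm \ref{algo} with $X$ standard exponential and threshold $A$. For the analysis we let the iterations continue after $J$, so that $B_j=n$ for $j>J$.

Lack of memory gives the following property, by induction on $j$.
\begin{itemize}
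\item[(E)] Given $Z^1,\dots,Z^j$ and the labels of the replicas which were replaced to form $X^j$, the variables $X^j_i-Z^j$, $1\le i\le n$, are independent standard exponentials.
\end{itemize}
The spacings of $n$ such variables are independent exponentials with rates $n,n-1,\dots,1$. Hence, with independent standard exponentials $E_{l,i}$ and $E_i$, the $r$-th largest value of $X^j$ is distributed as
\begin{equation}\label{eq:S}
S_{j,r}=\sum_{l=1}^j\ \sum_{i=n-k+1}^n\frac{E_{l,i}}i+\sum_{i=r}^n\frac{E_i}i,
\qquad\text{and}\qquad \PP(B_j\ge r)=\PP(S_{j,r}>A).
\end{equation}
The double sum represents $Z^j$. Since $\{J\ge j\}=\{Z^j\le A\}$ and all rates are at most $n$, the variable $kJ$ is stochastically smaller than a Poisson variable with mean $nA$.

\subsection{Proof of the confidence bounds}

Set $M_j=p^sG_{j\wedge J}(s)$, and write $\PP^n$, $\EE^n$ to indicate the number of replicas.

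\begin{lemma}[Change of the number of replicas]\label{lem:mean}
For every $m\ge0$, $\EE^n[M_m]\le1$.
\end{lemma}

\begin{proof}
Fix $j\ge0$ and $0\le d\le n$, and let $l=jk+d$. Let $\lambda_1,\dots,\lambda_{l+1}$ be the block $n,\dots,n-k+1$ repeated $j$ times, followed by $n,n-1,\dots,n-d$. The event $\{J\ge j,\ B_j=n-d\}$ means that exactly the first $l$ spacings in \eqref{eq:S} fit in $[0,A]$. Therefore
\[
\PP^n(J\ge j,\ B_j=n-d)=\lambda_1\cdots\lambda_l\int e^{-\lambda_1t_1-\dots-\lambda_{l+1}t_{l+1}}\,dt_1\cdots dt_l,
\]
where the integral is over $t_i\ge0$ with $t_1+\dots+t_{l+1}=A$. On this event, $M_j=e^{-sA}\prod_{i\le l}(1+s/\lambda_i)$. Multiplying by this quantity replaces each $\lambda_i$ by $\lambda_i+s$, so
\[
\EE^n[M_j;\,J\ge j,\ B_j=n-d]=\PP^{n+s}(J\ge j,\ B_j=n+s-d).
\]
Both sides vanish if $d>n+s$. In both systems, $J=j$ corresponds to $d<k$. Summing over $j<m$ with $d<k$, and over $j=m$ with $d\le n$, we get
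\[
\EE^n[M_m]\le\sum_{j<m}\PP^{n+s}(J=j)+\PP^{n+s}(J\ge m)=1.\qedhere
\]
\end{proof}

\begin{lemma}[Backward supermartingale]\label{lem:back}
Let $\mathcal G_j=\sigma(J;\,B_{i\wedge J},\ i\ge j)$. Then $\EE[M_j\,|\,\mathcal G_{j+1}]\le M_{j+1}$.
\end{lemma}

\begin{proof}
On $\{J\le j\}$ we have $M_j=M_{j+1}$. On $\{J>j\}=\{Z^{j+1}\le A\}$, the variables generating $\mathcal G_{j+1}$ depend only on the unordered family $X^{j+1}$ and on later randomness. By (E), given these data and $Z^{j+1}$, the $k$ new replicas form a uniformly distributed subset of $X^{j+1}$. The replicas they replaced were below $A$. So $B_j$ is the number of replicas above $A$ which remain after $k$ successive uniform deletions from $X^{j+1}$.

Let $\psi(b)=\prod_{i=b+1}^n(1+s/i)$. Suppose that $n'$ replicas remain, $b$ of them above $A$, and that one deletion turns $b$ into $b'$. If $b\ge1$, then
\[
\EE[\psi(b')]=\psi(b)\Bigl(1+\frac b{n'}\cdot\frac sb\Bigr)=\psi(b)\Bigl(1+\frac s{n'}\Bigr).
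\]
If $b=0$, then $\psi(b')=\psi(0)\le\psi(0)(1+s/n')$, because either $s\ge0$ or $\psi(0)=0$. Taking $n'=n,\dots,n-k+1$ gives $\EE[\psi(B_j)\,|\,\mathcal G_{j+1}]\le\chi(s)\psi(B_{j+1})$ on $\{J>j\}$, as required.
\end{proof}

By Lemma \ref{lem:back}, $M_m,M_{m-1},\dots,M_0$ is a nonnegative supermartingale. The maximal inequality and Lemma \ref{lem:mean} give $\PP(\max_{j\le m}M_j\ge1/\alpha)\le\alpha$. Letting $m\to\infty$ proves Proposition \ref{prop:any}.

\subsection{Least favourable laws}

Fix $\mu\in\mathcal M$ with $p=p(\mu)<1$. Let $\rho\in[p,1]$ and $q\in(0,1)$, and set $w(t)=\min(1,e^{T-t})$ for $t\in[0,A]$. Then $w(A)=\rho$, $\int_0^Aw=1+T-\rho$, and
\begin{equation}\label{eq:H}
H(\gamma)=\int_0^Aw\log\Bigl(1+\frac\gamma w\Bigr)dt,\qquad
H'(\gamma)=\int_0^A\frac{w}{w+\gamma}\,dt=\frac T{1+\gamma}+\log\frac{1+\gamma}{\rho+\gamma}.
\end{equation}
On $(-\rho,\infty)$, $H'$ decreases strictly from $+\infty$ to $0$, and $H'(0)=A$. The supremum in \eqref{eq:K} is thus attained at the unique solution $\gamma=\gamma(p,\rho,q)$ of $H'(\gamma)=-\log q$. This solution is continuous in $(p,\rho,q)$ and has the sign of $q-p$. In particular $K_\rho(p,q)$ is continuous, and positive for $q\neq p$. So $K^\star$ is continuous and positive.

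With this $\gamma$, let $\vartheta=w/(w+\gamma)$ on $[0,A]$ and $\vartheta=1$ on $(A,\infty)$. Define $\nu=\nu_{\rho,q}\in\mathcal M$ by
\[
\nu((x,\infty))=\exp\Bigl(-\int_0^{\Lambda(x)}\vartheta(t)\,dt\Bigr).
\]
By \eqref{eq:H}, $p(\nu)=q$. Since $w(\vartheta-1)=-\gamma\vartheta$ on $[0,A]$, we also have
\begin{equation}\label{eq:I}
\int_0^Aw\,\kappa(\vartheta)\,dt=\gamma\log q+H(\gamma)=I_\rho(p,q).
\end{equation}
Finally, set $D_{\rho,q}(t)=\int_t^Ae^{t-u}\kappa(\vartheta(u))\,du$ for $t\le A$, and $D_{\rho,q}(t)=0$ for $t>A$. This function depends continuously on $(\rho,q)$ in the uniform norm.

\begin{lemma}[Likelihood ratio]\label{lem:LR}
For any procedure, let $\ell_i$ be the log-likelihood ratio of $\mu$ against $\nu_{\rho,q}$ after $i\wedge N$ samples. Under $\PP_\mu$,
\[
\ell_i-\sum_{l\le i\wedge N}D_{\rho,q}(\Lambda(x_l)),\qquad i\ge0,
\]
is a martingale whose increments are bounded by a constant depending only on $(p,\rho,q)$. Moreover $\PP_\nu(E)=\EE_\mu[e^{-\ell_N};E]$ for every event $E\subset\{N<\infty\}$ determined at time $N$.
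\end{lemma}

\begin{proof}
A sample $Y$ drawn above $x$ contributes $-\log\vartheta(\Lambda(Y))+\int_{\Lambda(x)}^{\Lambda(Y)}(\vartheta-1)$ to the log-likelihood ratio, and this is bounded. Under $\mu$, both the density and the survival function of $\Lambda(Y)$ at $u\ge\Lambda(x)$ equal $e^{\Lambda(x)-u}$. The mean contribution is therefore $D_{\rho,q}(\Lambda(x))$. The last claim follows by summing over the values of $N$.
\end{proof}

\begin{lemma}[Comparison of levels]\label{lem:comp}
For any $t_1,\dots,t_m\ge0$, there exists $\rho\in[p,1]$ such that
\[
\sum_{i=1}^mD_{\rho,q}(t_i)\le m\,K_\rho(p,q)\qquad\text{for all }q\in(0,1).
\]
\end{lemma}

\begin{proof}
Points above $A$ contribute nothing, so we may assume that $m\ge1$ and all $t_i\le A$. On $[0,A]$, define
\[
R(t)=\frac1m\sum_{i=1}^me^{t_i-t}\ind_{t_i\le t},\qquad R_\rho(t)=\frac{w(t)}{1+T}.
\]
By \eqref{eq:I}, we must find $\rho$ such that $\int_0^A(R-R_\rho)\kappa(\vartheta)\le0$ for all $q$. We have
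\[
\int_0^AR+R(A)=1=\int_0^AR_\rho+R_\rho(A),\qquad R(A)\ge p,\qquad R(t)\le e^{A-t}R(A),
\]
while $R_\rho(t)=e^{A-t}R_\rho(A)$ on $[T,A]$.

If $R(A)\ge1/(1+A)$, take $\rho=1$. Then $\kappa(\vartheta)$ is a nonnegative constant on $[0,A]$ and $\int R\le\int R_1$, which gives the result.

Otherwise, choose $\rho$ such that $R_\rho(A)=R(A)$. This is possible because $R_\rho(A)=\rho/(1+T)$ varies continuously from $p$ to $1/(1+A)$. Then $\int R=\int R_\rho$, and $R\le R_\rho$ on $[T,A]$. The function $\kappa(\vartheta)$ equals a constant $\kappa_0$ on $[0,T]$. It is at least $\kappa_0$ on $[T,A]$, since $\vartheta$ moves away from $1$ when $w$ decreases. Hence
\[
\int_0^A(R-R_\rho)\kappa(\vartheta)=\int_T^A(R-R_\rho)\bigl(\kappa(\vartheta)-\kappa_0\bigr)\le0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:cert}}

We first solve \eqref{eq:omega}. As $\omega\to1$, we have $\theta\to1$, $\rho\to1/2>p$, and $\theta\omega\rho(p/\rho)^\theta\to p<q$. As $\omega\to\infty$, $\rho\to0$. At the first $\omega=e^h$ for which $\rho=p$,
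\[
\theta\omega\rho\,(p/\rho)^\theta=\theta\omega\rho=\frac{e^h-1-h}{2\cosh h-2}>\frac12\ge q,
\]
because $\sinh h>h$. So a solution exists. We prove (i) and (ii) for any solution. These statements determine $K$, hence $\theta$ and $\omega$, which gives uniqueness.

Let $\gamma=1/\theta-1$. By \eqref{eq:par},
\begin{equation}\label{eq:rel}
1+\frac\gamma\rho=\omega,\qquad \frac\gamma{1+\gamma}=\rho\log\omega,\qquad K=\log(1+\gamma)-\rho\log\omega .
\end{equation}
By \eqref{eq:H}, the equation in \eqref{eq:omega} reads $H'(\gamma)=-\log q$. Thus $\gamma=\gamma(p,\rho,q)$.

\begin{lemma}[Information in one sample]\label{lem:flat}
For these parameters, $D_{\rho,q}\le K$ everywhere, and $I_\rho(p,q)=(1+T)K$.
\end{lemma}

\begin{proof}
A primitive of $z\mapsto\kappa(z/(z+\gamma))$ is $z\log(1+\gamma/z)$. For $t\in[T,A]$ and $\xi=1/w(t)$, the change of variable $z=w(u)$ therefore gives
\[
D_{\rho,q}(t)=\log(1+\gamma\xi)-\xi\rho\log\omega .
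\]
This is concave in $\xi$. By \eqref{eq:rel}, at $\xi=1$ its derivative vanishes and its value is $K$. So $D_{\rho,q}\le K$ on $[T,\infty)$, with equality at $T$. On $[0,T]$ we have $\vartheta=\theta$, so that
\[
D_{\rho,q}(t)=(1-e^{t-T})K+e^{t-T}D_{\rho,q}(T)=K.
\]
Finally, \eqref{eq:I} gives $I_\rho(p,q)=TK+D_{\rho,q}(T)$.
\end{proof}

To prove (i), we may assume that $\EE_\mu[N]<\infty$. Lemmas \ref{lem:LR} and \ref{lem:flat} and optional stopping give $\EE_\mu[\ell_N]\le K\,\EE_\mu[N]$. Since $p(\nu)=q$, Jensen's inequality yields
\[
\alpha\ge\PP_\nu(N<\infty)=\EE_\mu[e^{-\ell_N}]\ge e^{-K\EE_\mu[N]}.
\]

For (ii), we define a \emph{trial with risk $\alpha$}, for $\alpha$ small. Run Algorithm \ref{algo} with
\[
n=\Bigl\lceil\frac L{(1+T)K}\Bigr\rceil,\qquad s=\lceil\gamma n\rceil .
\]
The trial stops and succeeds at the first $j\le J$ such that $q^sG_j(s)\ge1/\alpha$. If there is no such $j$, it fails. By Proposition \ref{prop:any}, it succeeds with probability at most $\alpha$ when the true probability is at least $q$.

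\begin{lemma}[Cost of a trial]\label{lem:trial}
If $p(\mu)=p$, then as $\alpha\to0$ a trial fails with probability $O(L^{-2})$, and its mean cost is at most $L/K+O(1)$. The constants depend only on $p$, $q$ and $k$.
\end{lemma}

\begin{proof}
The function $f(z)=\log(1+\gamma/z)$ is positive and decreasing, and $f(\rho)=\log\omega$. For $0\le b\le n$, comparison with an integral and convexity of $z\mapsto\int_z^1f$ give
\[
\sum_{i=b+1}^nf(i/n)\ge n\int_{(b+1)/n}^1f\ge n\int_\rho^1f-(b+1-\rho n)\log\omega .
\]
Also $\chi(s)\ge(1+\gamma)^k$ and $q^s\ge q^{\gamma n+1}$. With $u_j=(jk-nT)/\sqrt n$, we obtain for $j\le J$
\[
\log\bigl(q^sG_j(s)\bigr)\ge nI_\rho(p,q)+\sqrt n\,u_j\log(1+\gamma)-(B_j-\rho n)\log\omega-\log(\omega/q).
\]
By Lemma \ref{lem:flat}, $nI_\rho(p,q)\ge L$. So if the criterion is not met at $j\le J$, then $B_j\ge r_j$, where
\[
r_j=\Bigl\lceil\rho n+\beta\sqrt n\,u_j-\frac{\log(\omega/q)}{\log\omega}\Bigr\rceil,\qquad
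\beta=\frac{\log(1+\gamma)}{\log\omega}=\rho+\frac K{\log\omega}>\rho .
\]

Let $\eta>0$ be small, and consider the indices with $|u_j|\le\eta\sqrt n$. For $n$ large, they satisfy $\rho n/2\le r_j\le n$. Set $v=T-1+1/\rho$. By \eqref{eq:S},
\begin{align*}
\EE[S_{j,r_j}]&=\frac{jk}n+\log\frac n{r_j}+O\Bigl(\frac1n\Bigr)
=A-\Bigl(\frac\beta\rho-1\Bigr)\frac{u_j}{\sqrt n}+O\Bigl(\frac{1+u_j^2}n\Bigr),\\
n\operatorname{Var}(S_{j,r_j})&=\frac{jk}n+\frac n{r_j}-1+O\Bigl(\frac1n\Bigr)
=v+O\Bigl(\frac{1+|u_j|}{\sqrt n}\Bigr).
\end{align*}
Hence, with $c=(\beta/\rho-1)/\sqrt v>0$,
\[
z_j:=\frac{A-\EE[S_{j,r_j}]}{\operatorname{Var}(S_{j,r_j})^{1/2}}=cu_j+O\Bigl(\frac{1+u_j^2}{\sqrt n}\Bigr).
\]
We fix $\eta$ so small that the last error term is at most $1+c|u_j|/2$ for $n$ large.

We now use the non-uniform Berry--Esseen inequality \cite{Bi}. For independent centered variables $\zeta_i$ with total variance $1$, it states that
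\[
\Bigl|\PP\Bigl(\sum_i\zeta_i>z\Bigr)-\bar\Phi(z)\Bigr|\le\frac{C_0\sum_i\EE|\zeta_i|^3}{(1+|z|)^3},
\]
where $\bar\Phi$ is the standard Gaussian tail and $C_0$ is universal. For the standardized $S_{j,r_j}$, the sum of third moments is $O(n^{-1/2})$. Replacing $z_j$ by $cu_j$ with the mean value theorem, we get
\begin{equation}\label{eq:BE}
\PP(B_j\ge r_j)\le\pi_j:=\bar\Phi(cu_j)+\frac{C_1}{\sqrt n\,(1+|u_j|)^3}.
\end{equation}

Let $\tau\le J$ be the last iteration of the trial, and $j^*=\lfloor(T+\eta)n/k\rfloor$. Then $\PP(\tau>j)\le\pi_j$ for all $j\le j^*$. Indeed, this follows from \eqref{eq:BE} if $u_j\ge-\eta\sqrt n$, and otherwise $\pi_j\ge1$ for $n$ large. Failure implies $B_{j^*}\ge r_{j^*}$, including when $J<j^*$, since then $B_{j^*}=n$. Its probability is thus at most $\pi_{j^*}=O(n^{-2})$.

Finally, $\EE[J^2]=O(n^2)$, so $\EE[J;\tau>j^*]=O(1)$ by the Cauchy--Schwarz inequality. The second terms in \eqref{eq:BE} have a bounded sum, because the $u_j$ are spaced by $k/\sqrt n$. With $W$ a standard Gaussian variable, we deduce
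\[
k\,\EE[\tau]\le\int_0^\infty\bar\Phi\Bigl(c\,\frac{x-nT}{\sqrt n}\Bigr)dx+O(1)
=\EE\bigl[(nT+\sqrt n\,W/c)_+\bigr]+O(1)=nT+O(1),
\]
where the last step uses $T>0$. The mean cost $n+k\EE[\tau]$ is at most $n(1+T)+O(1)=L/K+O(1)$.
\end{proof}

The certification performs independent trials with risks $2^{-i}\alpha$, $i\ge1$, and stops at the first success. Its total risk is at most $\alpha$. By Lemma \ref{lem:trial}, for $\alpha$ below some $\alpha_0$ its mean cost is at most
\[
\sum_{i\ge1}\Bigl(\frac{C_2}{L^2}\Bigr)^{i-1}\Bigl(\frac{L+i\log2}K+C_2\Bigr)=\frac LK+O(1).
\]
For larger $\alpha$, we use the procedure built for $\alpha_0$. This proves (ii). \qed

\begin{remark}
As $q\to p$, the function $(1-\theta)^{-1}\log(d\nu/d\mu)$ tends, up to an additive constant, to $\min(t,A-\log2)+2\cdot\ind_{t>A}$, where $t=\Lambda(x)$. In the variable $e^{-t}$, this is the extremal function of Vasyunin and Volberg \cite{VV} for the one-sided John--Nirenberg inequality. Their sharp constant is the $e/2$ which appears in Proposition \ref{prop:half}.
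\end{remark}

\subsection{Proof of Theorem \ref{th:est} and Proposition \ref{prop:half}}

An answer $y$ is correct for a probability $q$ if and only if $q_-\le q\le q_+$, where $q_-=y/(1+\epsilon)$ and $q_+=y/(1-\epsilon)$. If $|y-p|\le\epsilon p$, then $0<q_-\le p\le q_+<1$.

\paragraph{Lower bound.}
Write $K^\star=K^\star(p)$ and fix $\eta>0$. Let $(\rho,y)$ belong to the compact set in \eqref{eq:Kstar}. By the definition of $K^\star$ and continuity, there is $q\in(0,1)$ just outside $[q_-,q_+]$ such that $K_\rho(p,q)<K^\star+\eta$. For all $(\rho',y')$ in a neighbourhood of $(\rho,y)$, the answer $y'$ is wrong for $q$, and
\[
K_{\rho'}(p,q)<K^\star+\eta,\qquad D_{\rho,q}\le D_{\rho',q}+\eta .
\]
Take a finite cover by such neighbourhoods, and let $\mathcal N$ be the set of the corresponding laws $\nu_{\rho,q}$. It does not depend on $\alpha$.

Suppose that the procedure returns an answer $y'$ which is correct for $\mu$. Let $\rho'$ be given by Lemma \ref{lem:comp} for $\Lambda(x_1),\dots,\Lambda(x_N)$. The pair $(\rho',y')$ lies in one of the neighbourhoods. So there is $\nu_{\rho,q}\in\mathcal N$ for which the answer is wrong and
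\[
\sum_{i\le N}D_{\rho,q}(\Lambda(x_i))\le N(K^\star+2\eta).
\]
Let $m=\lfloor L/(K^\star+4\eta)\rfloor$. By Doob's inequality, with probability $1-O(1/m)$, the martingales of Lemma \ref{lem:LR} for the laws in $\mathcal N$ all stay below $\eta m$ up to time $m$. Therefore
\begin{align*}
\PP_\mu(N\le m)&\le\alpha+O(1/m)+\sum_{\nu\in\mathcal N}
\PP_\mu\bigl(N\le m,\ \ell_N\le m(K^\star+3\eta),\ \hat p\text{ is wrong for }\nu\bigr)\\
&\le\alpha+O(1/m)+|\mathcal N|\,e^{m(K^\star+3\eta)}\,\alpha ,
\end{align*}
by the change of measure in Lemma \ref{lem:LR}. This tends to $0$ with $\alpha$. Hence $\liminf\EE_\mu[N]/L\ge1/(K^\star+4\eta)$, and we let $\eta\to0$.

\paragraph{Upper bound.}
The procedure has three steps, which use independent samples.
\begin{enumerate}
\item Compute the frequency $\tilde p$ of $\{X>a\}$ among $\lceil\sqrt L\rceil$ unconditioned samples. If $\tilde p\notin(0,\frac{1-\epsilon}{1+\epsilon})$, go to Step 3.
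\item Choose a maximizer $(\rho,y)$ of \eqref{eq:Kstar} for $\tilde p$. Set $T=\log(\rho/\tilde p)$, $\gamma_\pm=\gamma(\tilde p,\rho,q_\pm)$, and
\[
n=\Bigl\lceil\frac{L+L^{9/10}}{(1+T)K^\star(\tilde p)}\Bigr\rceil,\qquad
s_\pm=\lfloor\gamma_\pm n\rfloor,\qquad j_0=\lfloor nT/k\rfloor .
\]
If $n+s_-<k$ or $n(1+T)>L^2$, go to Step 3. Otherwise run Algorithm \ref{algo} up to $j=j_0\wedge J$. Return $y$ if $q_\pm^{s_\pm}G_j(s_\pm)\ge2/\alpha$ for both signs, and go to Step 3 if not.
\item Apply the pure Monte-Carlo stopping rule of \cite{DKLR}. For every $p>0$, it has relative error at most $\epsilon$ with probability at least $1-\alpha/2$, and mean cost $O(\epsilon^{-2}p^{-1}\log(4/\alpha))$.
\end{enumerate}
Since $K^\star(\tilde p)>0$, we have $q_-<\tilde p<q_+$, and so $s_-<0\le s_+$. Given $\tilde p$, if $y$ is wrong then the true probability is above $q_+$ or below $q_-$. In either case, Proposition \ref{prop:any} shows that Step 2 returns $y$ with probability at most $\alpha/2$. The procedure is thus an $(\epsilon,\alpha)$-estimation.

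Now let $p=p(\mu)<\frac{1-\epsilon}{1+\epsilon}$. By Hoeffding's inequality, $|\tilde p-p|>L^{-1/5}$ has probability at most $2e^{-2L^{1/10}}$. As Step 2 costs at most $L^2$, this event contributes $o(1)$ to $\EE_\mu[N]$.

Assume that $|\tilde p-p|\le L^{-1/5}$; the following estimates are uniform in such $\tilde p$. By continuity and compactness, $\gamma_\pm$ are bounded and $\rho+\gamma_\pm$ are bounded away from $0$. For $L$ large, the run of Step 2 therefore takes place, with $n$ of order $L$. Its cost is at most $n(1+T)=(1+o(1))L/K^\star(p)$.

By \eqref{eq:S} and Chebyshev's inequality, $Z^{j_0}=T+O_\PP(n^{-1/2})$ and $kJ/n=A+O_\PP(n^{-1/2})$. Given $Z^{j_0}$, the variable $B_{j_0}$ is binomial with parameters $n$ and $\min(1,pe^{Z^{j_0}})$. Moreover $|B_j-B_{j_0}|\le k$ and $T=A+\log\rho+O(L^{-1/5})$. It follows that
\[
jk/n=T+O_\PP(L^{-1/5}),\qquad B_j/n=\rho+O_\PP(L^{-1/5}).
\]
The function $\log(1+\gamma/z)$ is bounded and Lipschitz in $(\gamma,z)$ on the relevant range. Comparing the logarithm of \eqref{eq:G} with \eqref{eq:K}, we obtain
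\[
\log\bigl(q_\pm^{s_\pm}G_j(s_\pm)\bigr)=nI_\rho(\tilde p,q_\pm)+O_\PP(L^{4/5})\ge L+L^{9/10}+O_\PP(L^{4/5}).
\]
So Step 3 is reached with probability $o(1)$, and contributes $o(L)$ to the mean cost. This completes the proof of Theorem \ref{th:est}. \qed

\paragraph{The stopping proportion.}
For fixed $\gamma>-1$, the derivative of $H(\gamma)$ with respect to $\rho$ is $\rho^{-1}\log(1+\gamma)-\log(1+\gamma/\rho)$, which vanishes at $\rho=1$. Taking $\gamma=\gamma(p,1,q)$ gives $I_\rho(p,q)\ge I_1(p,q)-O((1-\rho)^2)$ as $\rho\to1$. On the other hand, $1+T\le1+A-(1-\rho)$. Hence, for each $q\ne p$, we have $K_\rho(p,q)>K_1(p,q)$ for all $\rho<1$ close enough to $1$. Applying this to $q_-$ and $q_+$ shows that $\rho=1$ is not a maximizer.

Next, $H(0)=0$, $H'(0)=A$ and $H''(0)=-(T-1+1/\rho)\le-A$. So as $q\to p$, uniformly in $\rho\in[p,1]$,
\[
K_\rho(p,q)\sim\frac{\log^2(q/p)}{2V(\rho)},\qquad V(\rho)=(1+T)\Bigl(T-1+\frac1\rho\Bigr).
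\]
The maximum over $y$ of $\min_\pm|\log(q_\pm/p)|$ is $\frac12\log\frac{1+\epsilon}{1-\epsilon}\sim\epsilon$. Finally, $\rho V'(\rho)=T(2-1/\rho)$. For $p\le1/2$, the function $V$ thus has its unique minimum at $\rho=1/2$, where it equals $\log^2(e/(2p))$. This proves Proposition \ref{prop:half}. \qed

\section{Numerical results}\label{sect:num}

The table gives the number of samples per unit of $\log(1/\alpha)$ for certification. The values are computed from \eqref{eq:omega} and \eqref{eq:K}; no simulation is involved. The first two rows use the probability $e^{-6}$ of the experiments in \cite{BGT}.

\begin{center}
\begin{tabular}{cc|cc|cc}
$p$ & $q$ & optimal $\rho$ & optimum $1/K$ & usual AMS $1/K_1$ & Monte-Carlo $1/K_p$\\ \hline
$e^{-6}$ & $e^{-5}$ & $0.47$ & $70.4$ & $74.5$ & $559$\\
$e^{-6}$ & $e^{-4}$ & $0.44$ & $15.2$ & $16.2$ & $90.9$\\
$10^{-9}$ & $10^{-8}$ & $0.48$ & $154$ & $157$ & $1.5\times10^8$
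\end{tabular}
\end{center}

In these examples, interrupting the algorithm saves between two and six percent. By Theorem \ref{th:cert}, no other use of the conditional samples can save more, at any confidence level, than a further bounded number of samples.

\end{document}
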